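# UNIFORMLY REGULAR SPACE TRANSFORMATIONS OF POLYTOPES: ONLY COMBINATORIAL CUBES IN CLASS $C^2$, ALL SIMPLE POLYTOPES IN CLASS $C^{1,1}$

Claude

*Autonomous unpublished manuscript*

The barrier-projection method of Evtushenko and Zhadan removes a constraint $x\in P$ by a substitution $x=\xi(y)$. Its authors give such substitutions for the orthant and the box. We study how far this list extends among polytopes. A transformation is called uniformly regular if its Jacobian is bounded and, at every $y$, every objective decreases at no less than a fixed fraction of the rate given by squared slack variables. We prove that a polytope has a uniformly regular $C^2$ transformation if and only if it is combinatorially a cube, however many new variables are allowed. On a simplex of dimension at least two, even the local version of regularity forces a $C^2$ transformation to have an unbounded trajectory for a linear objective, with error not $O(t^{-1-\varepsilon})$ for any $\varepsilon>0$. The smoothness assumption is sharp. For every simple polytope we construct a uniformly regular transformation with Lipschitz Jacobian, no additional variables and no spurious local minima.

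KEY WORDS: space transformation, barrier-projection method, lower bound, linear convergence, simple polytope, squared variables, reflection group

## 1 INTRODUCTION

Our aim is to find the limits of the space transformation technique of Evtushenko and Zhadan [8]. They map a Euclidean space onto a set $P$, or onto its interior, and apply the stable gradient-projection method in the new variables. The scheme is formulated for a general $P$. Local linear convergence is proved for the orthant, under a nondegeneracy condition $\mathbf C_3$ which the quadratic transformation satisfies, and a sine transformation is offered for the box. The sine transformation works equally well in all parts of the new space. It is natural to look for a similar formula for a simplex or a polygon. We show that no twice continuously differentiable formula exists unless $P$ is a deformed box.

Changes of variables have since been studied extensively. Levin, Kileel and Boumal [14] characterize the parametrizations that preserve local minima or stationarity. Squared variables turn a simplex into a sphere [15] and a polyhedron into an algebraic set [19], so that nonlinear equality constraints remain. The softmax map leaves no constraints, but its error is bounded below by a multiple of $1/t$ [17]. Amid and Warmuth [3] asked which mirror flows are reparametrized gradient flows. Li, Wang, Lee and Arora [16] showed that all of them are, if the new variables may be confined to a submanifold. Wiedmann et al. [20] construct nonsingular unconstrained parametrizations of unitary matrices, for which escape to infinity is not excluded.

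Our results differ from these in three respects.

1. The lower bounds hold for all $C^2$ transformations with any finite number of variables. Under local regularity, some linear program has an unbounded trajectory unless $P$ is simple and flag (Theorem 4.1). Under uniform regularity, $P$ must be a combinatorial cube (Theorem 4.2).

2. Approximate simulation is excluded along with exact simulation. No unconstrained $C^2$ parametrization of a simplex of dimension at least two has the standard guarantee of the entropic mirror flow, even up to a constant factor (Corollary 4.1).

3. The obstruction disappears when the second derivatives are bounded but may be discontinuous. In this class every simple polytope has a uniformly regular transformation (Theorem 5.1).

The lower bounds concern the method in the whole $y$-space. They do not apply to a method restricted to one branch of the inverse transformation, or to one that adds equality constraints in order to describe $P$.

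Several ideas are borrowed from geometry. Gottlieb [9] used topology to prove that parametrizations in robotics must have singularities. For manifolds glued from reflected copies of a simple polytope, the flag condition goes back to Davis [6], and the flat case is treated in [13]. Those results do not apply directly, because a transformation need have no symmetry and the preimage of a facet may have any codimension. We use iterated sphere bundles in the manner of Bott and Samelson [4] and Grove and Halperin [10], and a growth comparison of Švarc–Milnor type. The construction is related to Alexander's branched coverings [1] and to Grünbaum's theorem that every polytope refines a simplex [11].

## 2 REGULAR SPACE TRANSFORMATIONS

Let
$$P=\{x\in\mathbb R^n:\ \ell_i(x)\ge0,\ 1\le i\le m\}$$
be bounded with nonempty interior. The functions $\ell_i$ are affine, have gradients $a_i$, and define distinct facets. Put $A(x)=\{i:\ell_i(x)=0\}$ and $S(x)=\operatorname{span}\{a_i:i\in A(x)\}$.

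The polytope is *simple* if the vectors $a_i$, $i\in A(x)$, are linearly independent at every $x\in P$. It is *flag* if every family of pairwise intersecting facets has a common point. It is a *combinatorial cube* if it has the face lattice of $[0,1]^n$. A simplex of dimension $n\ge2$ is not flag. A pentagon is simple and flag, but is not a cube.

Linear problems suffice for the lower bounds:
$$\text{minimize } f(x)=c^\top x\ \text{ subject to }\ x\in X=\{x\in P:\ Bx=b\}.\tag1$$
The equality constraints may be absent. We assume that $X$ is nonempty. Let $V$ be the set of values of $f$ at the vertices of $X$, and let $f_*=\min V$.

**Definition 1.** *The constraint qualification (CQ) holds for Problem (1) if $x\in X$ and $B^\top u\in S(x)$ imply $u=0$.*

**Definition 2.** *A space transformation of $P$ is a map $\xi:\mathbb R^N\to\mathbb R^n$ with locally Lipschitz Jacobian $J(y)$ such that $\operatorname{int}P\subset\xi(\mathbb R^N)\subset P$.*

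Here $N$ is arbitrary, whereas $N=n$ in [8]. Write $\tilde f=f\circ\xi$, $s_i=\ell_i\circ\xi$ and $Y=\xi^{-1}(X)$. Method (13) of [8] is
$$\frac{dy}{dt}=-J^\top(c+B^\top u),\qquad BJJ^\top(c+B^\top u)=\tau(B\xi(y)-b).\tag2$$
We consider *feasible* trajectories, those that start in $Y$. They stay in $Y$ and satisfy
$$-\frac{d\tilde f}{dt}=\Big\|\frac{dy}{dt}\Big\|^2=\|J^\top(c+B^\top u)\|^2.\tag3$$

As a standard of comparison we take
$$q_x(c)=\min\Big\{\sum_i\ell_i(x)\lambda_i^2:\ \sum_i\lambda_ia_i=c\Big\}.\tag4$$
This is the rate of descent on $P$ of the method of [8] when the slacks $\ell_i$ are the variables and each receives the quadratic transformation. On the standard simplex, regarded in its affine hull, $q_x(c)=\sum_ix^i(c^i-c^\top x)^2$.

No transformation with a globally Lipschitz Jacobian exceeds this rate by more than a constant factor. Indeed, $s_i\ge0$ then gives $\|\nabla s_i\|^2\le Cs_i$. Since $J^\top c=\sum\lambda_i\nabla s_i$, we get $\|J^\top c\|^2\le mC\,q_{\xi(y)}(c)$.

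**Definition 3.** *A space transformation is regular if there is a positive continuous function $\mu$ such that*
$$\|J^\top(y)c\|^2\ge\mu(y)\,q_{\xi(y)}(c)\qquad\text{for all } y\in\mathbb R^N,\ c\in\mathbb R^n.\tag5$$
*It is uniformly regular if $\mu$ can be taken constant and $J$ is bounded.*

Since $c$ is arbitrary, (5) also controls the descent of every smooth nonlinear objective. It implies $\ker J^\top(y)=S(\xi(y))$, which is condition $\mathbf C_1$ of [8]. Under the CQ, the matrix $BJ$ therefore has full row rank on $Y$. Thus $Y$ is a manifold, and (2) is the gradient flow of $\tilde f$ on it.

For a componentwise transformation of the orthant, (5) reads $\theta^i(x^i)\ge\mu x^i$ in the notation of [8]. This is the content of conditions $\mathbf C_2$ and $\mathbf C_3$. The sine transformation of a box is uniformly regular.

**Lemma 2.1.** *For Problem (1) there is $\kappa>0$ such that $q_x(c+B^\top u)\ge\kappa\operatorname{dist}(f(x),V)$ for all $x\in X$ and all $u$.*

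**Proof.** Write $x$ as a convex combination of the vertices of $X$, and let $v$ have the largest weight. If all vertices of positive weight have the value $f(v)$, there is nothing to prove. Otherwise let $v'$ have the largest weight $\eta$ among the vertices with a different value. Then $|f(x)-f(v)|\le C\eta$.

For $d=v'-v$ we have $Bd=0$ and
$$\eta|a_i^\top d|\le\eta\max\{\ell_i(v),\ell_i(v')\}\le\ell_i(x).$$
If $c+B^\top u=\sum\lambda_ia_i$, then
$$(c^\top d)^2\le\sum_i|a_i^\top d|\ \sum_i\lambda_i^2|a_i^\top d|\le\frac{C'}{\eta}\sum_i\ell_i(x)\lambda_i^2.$$
Finally, $|c^\top d|$ is at least the smallest gap in $V$, and $C,C'$ do not depend on $x,u$. $\square$

**Theorem 2.1.** *Let $\xi$ be regular and let the CQ hold. Then every feasible trajectory exists for all $t\ge0$, and the following statements hold.*

*(a) If the trajectory is bounded, or if $\mu$ is constant, then it converges exponentially. The limit value of $\tilde f$ belongs to $V$.*

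*(b) If the trajectory is unbounded, then for every $\varepsilon>0$*
$$\limsup_{t\to\infty}\ t(\ln t)^{2+\varepsilon}\,[\tilde f(y(t))-f_*]=\infty.\tag6$$

*(c) If $\mu$ is constant, $J$ is globally Lipschitz and $X=P$, then Euler's method for (2) with a sufficiently small constant stepsize converges linearly from every starting point.*

**Proof.** By (3), the length of the trajectory over $[t,t']$ is at most
$$\big[(t'-t)\big(\tilde f(y(t))-\tilde f(y(t'))\big)\big]^{1/2}.\tag7$$
Hence it cannot escape in finite time.

In case (a), $\mu$ is bounded away from zero along the trajectory. Lemma 2.1 gives $-d\tilde f/dt\ge\kappa'\operatorname{dist}(\tilde f,V)$ with $\kappa'>0$. So $\tilde f$ tends exponentially to an element of $V$. Summing (7) over unit intervals proves (a).

If (6) fails, then the length over $[2^j,2^{j+1}]$ is $O(j^{-1-\varepsilon/2})$, and the trajectory is bounded. This proves (b).

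In case (c), let $L$ be a Lipschitz constant of $\nabla\tilde f$. A step of size $h\le1/L$ lowers $\tilde f$ by at least $\frac h2\|\nabla\tilde f(y_k)\|^2=\|y_{k+1}-y_k\|^2/(2h)$. The argument for (a) now applies. $\square$

In (a) and (c) the limit is a stationary point. It gives a solution whenever the initial value lies below the second smallest element of $V$.

## 3 TWICE DIFFERENTIABLE TRANSFORMATIONS NEAR THE BOUNDARY

We use the following result of Rebjock and Boumal [18, Theorem 2.16 and Corollary 2.17]. Suppose that $s\ge0$ is of class $C^2$ and that $\|\nabla s\|^2\ge\kappa s$ near a zero of $s$, with $\kappa>0$. Then the zero set is locally a $C^1$ submanifold, and its tangent space is the kernel of the Hessian of $s$.

Let $\xi$ be a regular $C^2$ transformation. By (5) and Lemma 2.1, this result applies to every $s_i$. Hence
$$Z_i=\{y:\ s_i(y)=0\}$$
is a closed $C^1$ submanifold, whose components may have different dimensions. Its normal space is the range of the positive semidefinite matrix $M_i=\nabla^2s_i(y)$. A component of codimension zero would be all of $\mathbb R^N$, which is impossible. Thus $M_i\ne0$ on $Z_i$.

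**Lemma 3.1.** *Let $\xi$ be a regular $C^2$ transformation. Fix $y$, and put $A=A(\xi(y))$ and $S=S(\xi(y))$. Then:*

*(a) the vectors $a_i$, $i\in A$, are linearly independent;*

*(b) the sum of the ranges of $M_i$, $i\in A$, is direct;*

*(c) if $J^\top(y)c$ belongs to this sum, then $c\in S$.*

**Proof.** We may assume that $A$ is nonempty. For $c\in S$ let $M(c)$ be the Hessian of $c^\top\xi$ at $y$. We first show that
$$c\in S,\quad M(c)v=0\quad\Longrightarrow\quad c\in\operatorname{span}\{a_i:\ i\in A,\ M_iv=0\}.\tag8$$
At $y+\varepsilon v$ we have $\|J^\top c\|=o(\varepsilon)$. By (5), a minimizer $\lambda(\varepsilon)$ in (4) satisfies $\sum_is_i(y+\varepsilon v)\lambda_i^2=o(\varepsilon^2)$. If $i\notin A$ or $M_iv\ne0$, then $s_i(y+\varepsilon v)$ is at least a positive multiple of $\varepsilon^2$. For these indices $\lambda_i\to0$, and (8) follows.

Put $a=\sum_{i\in A}a_i$ and $M=M(a)=\sum_{i\in A}M_i$. Every $M(c)$ vanishes on $\ker M$. Choose $c_0\in S$ outside the finitely many proper subspaces of $S$ spanned by $a$ and some of the $a_i$, $i\in A$. Choose a basis $v_1,\dots,v_k$ of the range of $M$ such that
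$$v_j^\top Mv_l=\delta_{jl},\qquad M(c_0)v_j=\alpha_jMv_j.$$
By (8), $c_0-\alpha_ja$ lies in $S_j=\operatorname{span}\{a_i:i\in A,\ M_iv_j=0\}$. The choice of $c_0$ gives $S=S_j+\mathbb Ra$. Consequently
$$M(c)v_j=r_j(c)Mv_j\qquad\text{for all }c\in S,$$
where $r_j$ is the linear functional with kernel $S_j$ and $r_j(a)=1$. Moreover, $r_j(a_i)=v_j^\top M_iv_j\ge0$.

Apply (8) to a sum of some of the $v_j$. Since the vectors $Mv_j$ are independent, the common kernel of any family of the $r_j$ is spanned by those $a_i$, $i\in A$, that it contains. The common kernel of all the $r_j$ contains no such $a_i$, because $M_i\neq0$. So the $r_j$ span the dual space of $S$.

Let $r_1,\dots,r_d$ be a basis of that space. The common kernel of any $d-1$ of them is a line containing one of the $a_i$. These $d$ vectors form the dual basis, up to positive factors. Every $a_i$, $i\in A$, is therefore their nonnegative combination. The same relation holds between the corresponding $\ell_i$, since they all vanish at $\xi(y)$. No inequality is redundant, so $|A|=d$. This proves (a).

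Each hyperplane $S_j$ now contains all but one of the $a_i$, $i\in A$. Hence $M_iv_j=Mv_j$ for exactly one $i\in A$, and $M_iv_j=0$ for the others. The ranges of the $M_i$ are thus spanned by disjoint parts of the basis $Mv_1,\dots,Mv_k$. This proves (b).

Finally, let $J^\top(y)c=Mv$. Then $J^\top(y+\varepsilon v)(c-a/\varepsilon)\to0$. By (5), in the minimizing representation of $c-a/\varepsilon$ the coefficients with $i\notin A$ tend to zero. Hence $\operatorname{dist}(c,S)=\operatorname{dist}(c-a/\varepsilon,S)\to0$, which proves (c). $\square$

By (b), an intersection of $d$ of the sets $Z_i$ is a closed $C^1$ submanifold of codimension at least $d$. By (c), the manifold $Y$ is transversal to it whenever the CQ holds.

## 4 LOWER BOUNDS

We write $H_*$ for unreduced singular homology with coefficients modulo 2, summed over all degrees.

**Lemma 4.1.** *Let $Z$ be a closed $C^1$ submanifold of $\mathbb R^N$ whose components have codimension at least $d\ge1$. Let $O$ be a $C^1$ submanifold transversal to $Z$. There is a linear map $\partial:H_*(O\cap Z)\to H_*(O\setminus Z)$ which raises degrees by at least $d-1$ and has two properties:*

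*(a) $\partial z$ vanishes in $H_*(O)$;*

*(b) if $z$ is nonzero in $H_*(Z)$, then $\partial z$ is nonzero in $H_*(\mathbb R^N\setminus Z)$.*

**Proof.** Consider the diagram
$$\begin{array}{ccccc}
H_*(O\cap Z)&\cong&H_*(O,O\setminus Z)&\to&H_*(O\setminus Z)\\
\downarrow&&\downarrow&&\downarrow\\
H_*(Z)&\cong&H_*(\mathbb R^N,\mathbb R^N\setminus Z)&\to&H_*(\mathbb R^N\setminus Z).
\end{array}$$
The left horizontal maps are Thom isomorphisms [5, Section VI.11]. On each component they raise the degree by its codimension. The right horizontal maps are connecting homomorphisms. The diagram commutes because, by transversality, the normal bundle of $O\cap Z$ in $O$ is the restriction of that of $Z$.

Let $\partial$ be the top row. Exactness gives (a). The bottom row is injective because $\mathbb R^N$ has no homology of positive degree, and this gives (b). $\square$

Geometrically, $\partial$ replaces each point of a cycle by a small normal sphere.

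**Theorem 4.1.** *Suppose that $P$ is not simple or not flag. For every $N$ and every regular $C^2$ transformation $\xi:\mathbb R^N\to P$, some Problem (1) satisfying the CQ has an unbounded feasible trajectory. This trajectory satisfies (6). If $P$ is a simplex, then one can take $X=P$ and $c=a_1$ or $c=-a_1$.*

**Proof.** If $P$ is not simple, then by Lemma 3.1(a) some vertex has no preimage. Take $X=P$ and an objective minimized only at that vertex. Start at a value below the second smallest element of $V$. By Theorem 2.1(a), the trajectory cannot be bounded.

Let $P$ be simple and not flag. After renumbering, facets $1,\dots,k$, with $k\ge3$, have no common point, while any $k-1$ of them have one. By simplicity there are points $v_i\in P$ with $A(v_i)=\{1,\dots,k\}\setminus\{i\}$. They are affinely independent, and the functions $\ell_i/\ell_i(v_i)$, $i\le k$, are barycentric coordinates on their affine hull.

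Describe this hull by independent equations $Bx=b$. Then $X=\operatorname{conv}\{v_1,\dots,v_k\}$, and $X$ meets no other facet. If $P$ is a simplex, then $X=P$. To check the CQ, let $x\in X$ and $B^\top u=\sum_{i\in A(x)}\lambda_ia_i$. The function $\sum\lambda_i\ell_i$ is constant on $X$ and vanishes at $x$. Evaluating it at the $v_i$ gives $\lambda=0$, so $u=0$.

Put
$$\varphi=s_1/\ell_1(v_1),\qquad Z=Z_1,\qquad Z'=Z_2\cap\dots\cap Z_k.$$
The manifolds $Z$ and $Z'$ are disjoint in $\mathbb R^N$, and $Z'$ has codimension at least two. Both are transversal to $Y$. On $Y$ they are given by $\varphi=0$ and $\varphi=1$, respectively.

Suppose that all feasible trajectories are bounded, both for $c=a_1$ and for $c=-a_1$. By Theorem 2.1(a), every descending trajectory of $\varphi$ in $Y\setminus Z'$ converges to a point of $Y\cap Z$. In a small ball about such a point, Lemma 2.1 gives $\|\nabla_Y\varphi\|^2\ge\kappa'\varphi$. An arc of a trajectory in this ball which starts at the value $\varphi$ thus has length at most $2\sqrt{\varphi/\kappa'}$. Trajectories that come close enough to the center never leave the ball.

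It follows that the flow extends continuously to $t=\infty$, and so deforms $Y\setminus Z'$ onto $Y\cap Z$. In the same way, the ascending flow deforms $Y\setminus Z$ onto $Y\cap Z'$. Both targets are nonempty, since $X$ meets $\operatorname{int}P$.

Let $z\in H_p(Y\cap Z')$ be nonzero in $H_p(Z')$. A point is such a class for $p=0$. Lemma 4.1 gives a class in $Y\setminus Z'$, of degree at least $p+1$, which is nonzero in $\mathbb R^N\setminus Z'$. Deform it into $Y\cap Z$. The result is nonzero in $H_*(Z)$, because $Z\subset\mathbb R^N\setminus Z'$.

Now apply Lemma 4.1 to $Z$, and deform the new class into $Y\cap Z'$. We obtain a class of degree at least $p+1$ which is nonzero in $\mathbb R^N\setminus Z$, and hence in $H_*(Z')$. By repetition, $Z'$ has nonzero homology in arbitrarily high degrees. This is impossible for a manifold of dimension at most $N$. $\square$

On the standard simplex, the barrier-projection method is the entropic mirror flow. For a convex objective it satisfies
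$$f(x(t))-f(z)\le\frac{C}{t}\sum_iz^i\ln\frac{z^i}{x^i(0)}\qquad\text{for all }z\in P,\ t>0,\tag9$$
with $C=1$; see [2].

**Corollary 4.1.** *Let $P$ be the standard simplex of dimension $n\ge2$. There are no $C^2$ space transformation $\xi$ and constant $C>0$ such that the curves $x(t)=\xi(y(t))$ given by (2) with $X=P$ satisfy (9) for all linear objectives and all $y(0)$.*

**Proof.** Let $x=\xi(y(0))$ and $q=q_x(c)$. For small $t$ take $z^i=x^i[1-t(c^i-c^\top x)/C]$. Then (9) becomes
$$-t\|J^\top c\|^2+tq/C\le tq/(2C)+o(t).$$
So (5) holds with $\mu=1/(2C)$. By Theorem 2.1(a) all trajectories are bounded, contrary to Theorem 4.1. $\square$

For flag polytopes the degrees of the classes need not grow. We count independent classes instead.

**Theorem 4.2.** *If $P$ has a uniformly regular $C^2$ transformation for some $N$, then $P$ is a combinatorial cube.*

**Proof.** By Theorems 2.1(a) and 4.1, $P$ is simple and flag.

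Suppose first that each facet is disjoint from at most one other. The facets then split into disjoint pairs and unpaired facets. A family has a common point exactly when it contains no pair. An unpaired facet would contain every vertex, which is impossible. So there are $n$ pairs, and $P$ is a combinatorial cube.

It remains to exclude the case where one facet, say the first, is disjoint from two others, say the second and the third.

*Lifting segments.* Let $O=\xi^{-1}(\operatorname{int}P)$. For $y_0\in O$ and $x'\in P$ put $d=x'-\xi(y_0)$ and solve
$$\dot y=J^\top(JJ^\top)^{-1}d,\qquad y(0)=y_0.$$
Then $\xi(y(t))=\xi(y_0)+td$. By (4), (5) and the Cauchy–Schwarz inequality,
$$\|\dot y\|=\max_{c\neq0}\frac{c^\top d}{\|J^\top c\|}\le\frac1{\sqrt\mu}\sum_i\frac{|a_i^\top d|}{\sqrt{s_i}}=\frac2{\sqrt\mu}\sum_i\Big|\frac d{dt}\sqrt{s_i}\Big|.$$
Each $s_i(y(t))$ is affine in $t$. So the solution exists on $[0,1)$, and its length is at most a constant $\rho_0$ depending only on $P$ and $\mu$. It converges as $t\to1$, uniformly in $y_0$. We obtain a homotopy that carries $O$ into $\xi^{-1}(x')$ and stays in $O$ for $t<1$.

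*Three operators.* Fix $x_0\in\operatorname{int}P$ and points $x_j$ in the relative interiors of facets $j=1,2,3$. Put
$$F_R=\{y:\ \xi(y)=x_0,\ \|y\|\le R\},\qquad\rho=2\rho_0+1.$$
Let $e_i$ be the map to $H_*(\mathbb R^N\setminus Z_i)$ induced by inclusion.

We define a linear map $T_j:H_*(F_R)\to H_*(F_{R+\rho})$ in three steps. First carry $F_R$ into $\xi^{-1}(x_j)\subset Z_j$ by the homotopy. Next apply $\partial$ for $Z_j$ in an open neighborhood of the image, chosen within distance 1 of it and disjoint from all $Z_i$, $i\ne j$. The resulting class lies in $O$, and we carry it back to $\xi^{-1}(x_0)$.

Lemma 4.1(a) gives
$$e_iT_jz=0\qquad\text{for }i\ne j.\tag{10}$$
If facets $i$ and $j$ are disjoint, then also
$$e_jT_jz=0\quad\Longrightarrow\quad e_iz=0.\tag{11}$$
Indeed, by Lemma 4.1(b) the class obtained in the first step vanishes in $Z_j$. Both $Z_j$ and the homotopy of that step avoid $Z_i$.

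*Growth.* Suppose that $e_1T_1(T_2z+T_3z')=0$. By (11), both $e_2$ and $e_3$ annihilate $T_2z+T_3z'$. By (10), $e_2T_2z=0$ and $e_3T_3z'=0$. By (11) again, $e_1z=e_1z'=0$.

Let $\nu(R)$ be the rank of $e_1$ on $H_*(F_R)$. Taking $z,z'$ in a subspace on which $e_1$ is injective, we get
$$\nu(R+2\rho)\ge2\nu(R).\tag{12}$$
Also $\nu(R)\ge1$ as soon as $F_R$ is nonempty.

On the other hand, $J$ is bounded, so $\xi^{-1}(x_0)$ is at a distance $\delta>0$ from $Z_1$. Take a cubical grid with cells of diameter less than $\delta$. The closed cubes that meet $F_R$ form a complex in $\mathbb R^N\setminus Z_1$ with $O(R^N)$ cells. The map $e_1$ factors through its homology. Hence $\nu(R)=O(R^N)$, which contradicts (12). $\square$

## 5 CONSTRUCTION OF UNIFORMLY REGULAR TRANSFORMATIONS

We now prove the converse of Theorem 4.2 and show that the continuity of second derivatives cannot be dropped from it. The class $C^{1,1}$ consists of maps with a globally Lipschitz Jacobian.

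**Theorem 5.1.** *Every simple polytope $P\subset\mathbb R^n$ has a periodic, uniformly regular $C^{1,1}$ transformation with $N=n$. It is an open map onto $P$, and its Gram matrix $J(y)J^\top(y)$ depends only on $\xi(y)$. If $P$ is a combinatorial cube, then it can be chosen real analytic.*

We fold $\mathbb R^n$ onto a simplex, and then create the remaining corners of $P$ step by step. The intermediate sets have curved faces.

By a *body* we mean a compact set $Q$ with nonempty interior, given in an open convex set by finitely many inequalities $h_i\ge0$. The $h_i$ must be smooth and concave, with linearly independent active gradients at every point of $Q$. On its interior we use the metric
$$g_Q=\|dx\|^2+\sum_i\frac{(dh_i)^2}{h_i}.$$
Two metrics are *comparable* if their ratio lies between positive constants. A diffeomorphism of bodies, as manifolds with corners, takes these metrics to comparable ones. Indeed, locally it multiplies each active $h_i$ by a smooth positive function.

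Let $\Omega$ be a simplex or cube which is a fundamental chamber for the group generated by the reflections in its walls. Let $\pi:\mathbb R^n\to\Omega$ be the folding map.

**Definition 4.** *A homeomorphism $\Xi:\Omega\to Q$ is admissible if it is a diffeomorphism of the interiors, the pullback of $g_Q$ is comparable to the Euclidean metric, and $\Xi\circ\pi\in C^{1,1}$.*

Composition with a diffeomorphism of bodies preserves admissibility.

**Lemma 5.1.** *For $n\ge2$ there is an admissible map onto the standard simplex $\Delta\subset\mathbb R^{n+1}$.*

**Proof.** Identify $\mathbb R^n$ with the hyperplane $\sum y^k=0$ in $\mathbb R^{n+1}$, and put
$$\beta_0=1+y^1-y^{n+1},\qquad\beta_k=y^{k+1}-y^k,\quad1\le k\le n.$$
Then $\sum\beta_k=1$. The simplex $\Omega=\{\beta\ge0\}$ is a fundamental chamber of the affine symmetric group [12, Chapter 4]. With indices taken modulo $n+1$, the reflection in its $j$-th wall changes the sign of $\beta_j$ and adds $\beta_j$ to $\beta_{j-1}$ and $\beta_{j+1}$.

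Let $W$ be the set of vectors $w=\mathbf 1_I+l\mathbf 1$. Here $l\ge0$ is an integer, $\mathbf 1$ is the vector of ones, and $\mathbf 1_I$ is the indicator of a nonempty proper cyclic interval of indices. The forms $w^\top\beta$ are the positive affine roots. For $\beta>0$ define
$$E_k(\beta)=\sum_{w\in W}\frac{w_k}{(w^\top\beta)^3},\qquad t_k=E_k^{-1/3},\qquad\Xi^k=\frac{t_k^2}{t_0^2+\dots+t_n^2}.\tag{13}$$

*Smoothness.* On $\Omega$, a term with $w_k\ge1$ has $w^\top\beta\ge\max\{\beta_k,l\}\ge(l+1)\beta_k/2$. The entries of $w$ are at most $l+1$. So the series and its derivatives converge, and the derivatives of $E_k$ of order $r\ge0$ are $O(\beta_k^{-3-r})$. The term with $I=\{k\}$ and $l=0$ gives $E_k\ge\beta_k^{-3}$. Hence
$$\beta_k/C\le t_k\le\beta_k,\qquad\nabla t_k=O(1),\qquad\nabla^2t_k=O(1/\beta_k).\tag{14}$$
The functions $t_k^2$, and therefore $\Xi$, have bounded second derivatives in $\operatorname{int}\Omega$. They extend to $\Omega$ with Lipschitz first derivatives.

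The $j$-th reflection acts on the forms $w^\top\beta$ by replacing $w_j$ with $w_{j-1}+w_{j+1}-w_j$. It permutes the elements of $W$ other than $\mathbf 1_{\{j\}}$. Thus, for $k\ne j$, the function $t_k$ is smooth and invariant under this reflection near the relative interior of the $j$-th wall. The gradient of $t_j^2$ vanishes on that wall by (14). The normal derivative of $\Xi$ is therefore zero on every wall, by continuity up to its boundary. The derivatives of the reflected copies of $\Xi$ agree where the copies meet, so $\Xi\circ\pi\in C^{1,1}$.

*Nondegeneracy.* Write $D(t)$ for the diagonal matrix with entries $t_k$. From (13),
$$\frac{\partial t}{\partial\beta}=D(t)^4\sum_{w\in W}\frac{ww^\top}{(w^\top\beta)^4}.$$
The sum dominates $D(\beta)^{-4}$ in the semidefinite order. So the determinant is at least $\prod_k(t_k/\beta_k)^4$. By (14), both $\partial t/\partial\beta$ and its inverse are bounded on $\operatorname{int}\Omega$.

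The map $t(\beta)$ is homogeneous of degree one. If $\sum d_k=0$, then for every $\lambda$
$$\Big\|\frac{\partial t}{\partial\beta}d-\lambda t\Big\|=\Big\|\frac{\partial t}{\partial\beta}(d-\lambda\beta)\Big\|\ge\frac{\|d-\lambda\beta\|}{C}\ge\frac{\|d\|}{C'}.$$
Hence $p=t/\|t\|$ maps $\operatorname{int}\Omega$ to the open positive part of the unit sphere, with singular values between positive constants. By (14) this map is proper. It is thus a covering of a simply connected set, and so a diffeomorphism. Both sets are geodesically convex, so $p$ is bi-Lipschitz and extends to a homeomorphism of their closures. Finally, $\sum_k(d\Xi^k)^2/\Xi^k=4\|dp\|^2$. $\square$

**Lemma 5.2.** *Let $Q$ be a body containing the origin, with $h_1(0)>0$ and $h_2(0)>0$. These two constraints can be replaced by one constraint $h\ge0$, with $h(0)>0$, so that the resulting set $Q'$ is a body with the following property. If there is an admissible map onto $Q'$, then there is one onto $Q$.*

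**Proof.** Put $h_\pm=h_1\pm h_2$ and $Q_{12}=\{x\in Q:h_+(x)=0\}$. The independence of active gradients and a partition of unity give two smooth vector fields near $Q_{12}$. Each increases one of $h_1,h_2$ at unit speed, preserves the other, and preserves every further $h_i$ where that function is small. For a small $\varepsilon_0>0$, their flows identify $Q\cap\{h_+<\varepsilon_0\}$ with
$$Q_{12}\times\{(h_1,h_2)\ge0:\ h_+<\varepsilon_0\}.$$
If $Q_{12}$ is empty, we choose $\varepsilon_0$ so that both sets are empty. Let $z$ denote the point of the first factor.

Take $0<\varepsilon<\min\{\varepsilon_0,h_+(0)\}$. Choose a smooth convex nonincreasing function $\chi$ that is positive at $0$ and vanishes on $[\varepsilon,\infty)$. On the open convex set $h_+>0$ put
$$h=\frac{4h_1h_2}{h_+}-\chi(h_+),\qquad s=\frac{h_-}{\sqrt{h_+}}.$$
As a function of $(h_1,h_2)$, $h$ is concave and nondecreasing in each argument. So it is concave in $x$, and $h(0)>0$. The identity
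$$s^2+h=h_+-\chi(h_+)$$
shows that $(s,h)$ can replace $(h_1,h_2)$ as smooth coordinates. It also shows that $h_+$ is bounded away from zero when $h\ge0$. Hence $Q'$ is a compact subset of $Q$.

Where $h_+<\varepsilon_0$, the coordinates $(z,s,h)$ show that the active gradients of $Q'$ are independent. Where $h_+>\varepsilon$, near its zeros $h$ is a positive multiple of $h_1$ or of $h_2$. Thus $Q'$ is a body.

Put $r=\sqrt{s^2+h}$. Define $\sigma:Q'\to Q$ by keeping $z$ and assigning the new values
$$h_+=r^2,\qquad h_-=sr.\tag{15}$$
This is the identity where $h_+\ge\varepsilon$, so we extend it by the identity. Formula (15) maps the half-plane $h\ge0$ homeomorphically onto the quadrant $|h_-|\le h_+$, and is a diffeomorphism away from $r=0$. The same is therefore true of $\sigma:Q'\to Q$.

Near $r=0$ write $s=r\cos\vartheta$ and $\sqrt h=r\sin\vartheta$, with $0\le\vartheta\le\pi$. At the image point,
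$$\sqrt{h_1}=r\cos(\vartheta/2),\qquad\sqrt{h_2}=r\sin(\vartheta/2).$$
Both $g_{Q'}$ and the pullback of $g_Q$ are thus comparable to $dr^2+r^2d\vartheta^2$ plus the same metric in $z$. By compactness they are comparable throughout $Q'$.

Let $\Xi:\Omega\to Q'$ be admissible. It remains to check that $\sigma\circ\Xi\circ\pi\in C^{1,1}$. By periodicity this is a local question, and only the coordinate $sr$ near $r=0$ needs attention.

As functions of $y$, both $s$ and $\omega=s^2+h$ have Lipschitz gradients. Since $\omega\ge0$, locally $\|\nabla\omega\|^2\le C\omega$. Also $|s|\le\sqrt\omega$. For $0<\eta<1$ put $\omega_\eta=\omega+\eta$. Almost everywhere, the Hessian of $s\sqrt{\omega_\eta}$ has norm at most
$$\sqrt{\omega_\eta}\,\|\nabla^2s\|+\frac{\|\nabla s\|\,\|\nabla\omega\|+|s|\,\|\nabla^2\omega\|}{\sqrt{\omega_\eta}}+\frac{|s|\,\|\nabla\omega\|^2}{\omega_\eta^{3/2}}.$$
This is bounded independently of $\eta$. So the uniform limit $sr$ has a Lipschitz gradient, and $\sigma\circ\Xi$ is admissible. $\square$

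**Proof of Theorem 5.1.** We first find an admissible map onto $P$.

*Combinatorial cubes.* This case includes $n=1$. Such a polytope is diffeomorphic to a box [7], and we need an explicit analytic form of this fact. Let $\ell_i,\ell_i'$ define opposite facets. For $z\in[0,1]^n$ consider the linear system
$$(1-z^i)\ell_i(x)-z^i\ell_i'(x)=0,\qquad1\le i\le n.$$
Its determinant is affine in each $z^i$ and nonzero at the vertices of the box. At adjacent vertices the matrices differ in one row. The common rows annihilate the corresponding edge of $P$, while the two differing rows have the same sign on it. The determinant therefore has one sign on the whole box, and the solution $x(z)$ is analytic.

With $\gamma_i=(\ell_i+\ell_i')(x(z))$ we have $\ell_i=z^i\gamma_i$ and $\ell_i'=(1-z^i)\gamma_i$. Since opposite facets are disjoint, $x(z)\in P$ holds exactly when all $\gamma_i>0$. The set of such $z$ is nonempty, open and closed, so it is the whole box. Thus $x(z)$ is a diffeomorphism onto $P$, with inverse $z^i=\ell_i/(\ell_i+\ell_i')$.

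For $z=\sin^2y$ we have $dz^2/(z(1-z))=4\,dy^2$. Hence the analytic map $x(\sin^2y^1,\dots,\sin^2y^n)$ has the form $\Xi\circ\pi$, with $\Xi$ admissible and $\Omega$ a cube.

*Other simple polytopes.* Choose affine coordinates in which a vertex is the origin and its active constraints are $x^i\ge0$. Merge all other constraints by repeated use of Lemma 5.2. We obtain a body $Q_0=\{x\ge0,\ h(x)\ge0\}$ with $h(0)>0$. Consider the map
$$x\mapsto\frac{(h(x),x^1,\dots,x^n)}{h(x)+x^1+\dots+x^n}\tag{16}$$
from $Q_0$ to $\Delta$. Concavity gives $h(x)-x^\top\nabla h(x)\ge h(0)>0$. So along each ray in $Q_0$ the ratio $h(x)/\sum x^i$ decreases strictly from $+\infty$ to $0$, and (16) is bijective.

A vector in the kernel of the derivative of (16) has the form $\lambda x$ with $\lambda(x^\top\nabla h-h)=0$, so it is zero. Thus (16) is a diffeomorphism of bodies. Lemmas 5.1 and 5.2 now give an admissible map $\Xi$ onto $P$.

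*Properties of $\xi=\Xi\circ\pi$.* This map is periodic, so $J$ is bounded. It is open because $\pi$ is open. Any two preimages of a point differ by an isometry that preserves $\xi$, so they have the same matrix $JJ^\top$.

For $x\in\operatorname{int}P$ put $\Gamma=\sum_ia_ia_i^\top/\ell_i(x)$. This matrix is comparable to $g_P$, and $q_x(c)=c^\top\Gamma^{-1}c$. Admissibility gives $J^\top\Gamma J\succeq\mu I$ with a constant $\mu>0$. Since $J$ is square, $JJ^\top\succeq\mu\Gamma^{-1}$, which is (5).

For a boundary point $x$ and an interior point $x_0$, (4) gives $q_{(1-\eta)x+\eta x_0}(c)\ge(1-\eta)q_x(c)$. The Gram matrix is a continuous function on $P$. Letting $\eta\to0$ yields (5) at $x$. $\square$

Because $\xi$ is open, it takes every local minimizer of a transformed problem, linear or nonlinear, to a local minimizer of the original one. Because its Gram matrix is a function of $x$, the method can be written in the original variables as in [8], with no choice of branch. Theorem 2.1(a) and (c) apply to it from every feasible starting point.

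## 6 CONCLUSION

Among polytopes, the box of [8] is, up to combinatorial equivalence, the only one with a uniformly regular $C^2$ transformation, and additional variables do not help. A Lipschitz Jacobian is enough for the gradient method with a constant stepsize, and with this smoothness every simple polytope has such a transformation.

Three questions remain open. We have not constructed uniformly regular $C^{1,1}$ transformations of nonsimple polytopes. We have not estimated how the constants in Theorem 5.1 depend on $P$. Finally, although the constructed transformations have no spurious local minima, we have not proved that almost all trajectories avoid their saddle points.
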